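# Limits to Pooled Estimation of Long Run Relationships in Heterogeneous Panels with Martingale Difference Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pooled Bewley estimator of a common long-run coefficient converges at the rate $T\sqrt n$ when the number of units $n$ grows as $T^\theta$ with $0<\theta<2$. This paper determines how large $n$ can be for any estimator. The setting is the first-order error correction model with one regressor, independent units, unrestricted fixed effects, speeds of adjustment in a known subinterval of $(0,1]$, and stationary martingale difference errors with bounded moments of order $p\ge4$. The rate $T\sqrt n$ is attainable when $(\log n)/T$ stays below an explicit constant, given by an arithmetic-geometric mean. Above that constant, every estimator misses the rate by an exponential factor in the worst case. The minimax error is obtained for all $n$ and $T\geq2$, up to a power of $T$. For no finite $T$ is the long-run coefficient always identified by the distribution of the differenced data.

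## 1 Introduction

Estimators of a common long-run coefficient in panels with heterogeneous dynamics are justified under restrictions on the number of units ($n$) relative to the number of periods ($T$). The theory of the pooled mean group estimator of Pesaran, Shin and Smith (1999) treats $n$ as small. Chudik, Pesaran and Smith (2023), hereafter CPS, show that their pooled Bewley (PB) estimator is asymptotically normal at the rate $T\sqrt n$ when $n=\Theta(T^\theta)$ with $0<\theta<2$. The pooled minimum eigenvalue estimator of Chudik, Pesaran and Smith (2025) covers much more general dynamics under the same restriction. Corrections such as the jackknife of Dhaene and Jochmans (2015) remove a fixed number of terms from the bias. These results leave open where the process of improvement must stop.

We answer this question for the first-order model of CPS, with their IID errors replaced by stationary martingale differences. Units are independent, fixed effects are unrestricted, and the speeds of adjustment lie in a known interval $[\underline\alpha,\bar\alpha]\subset(0,1]$. The critical size of the cross section is $n\approx e^{\lambda^*T}$, where

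$$
\lambda^*=\frac{\pi\,\underline\alpha\,\bar\alpha}{\operatorname{agm}\left(\underline\alpha+\bar\alpha-\underline\alpha\bar\alpha,\ \bar\alpha-\underline\alpha\right)} \tag{1}
$$

and agm is the arithmetic-geometric mean. Below this size, an instrumental variable estimator converges at the rate $T\sqrt n$. This covers every finite $\theta$. Above it, no estimator does so uniformly. For fixed $T$ the long-run coefficient is in general only set identified, and we find the exponential rate at which the largest identified set shrinks.

Long-run coefficients are known to be hard to estimate when the lag order is unrestricted (Sims, 1972; Faust and Leeper, 1997). Here the lag order is one and is known. The obstacle is heterogeneity, and $\lambda^*$ diverges as the interval of speeds shrinks to a point. The closest negative results are those of Chamberlain (2022) and Lee (2026), who show that point identification can fail in short panels with heterogeneous coefficients and predetermined regressors. They do not study cointegrating coefficients or rates in $T$. Tang and Yu (2026) obtain point identification under distributional independence conditions.

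Our lower bound uses the duality between testing convex hulls and choosing a moment function, as in Donoho and Liu (1991) and Polyanskiy and Wu (2021). The latter also use complex analysis to locate phase transitions. Moment functions that are free of individual parameters are the subject of Bonhomme (2012). The new step is to show that, in this model, any nonlinear moment function faces the same polynomial approximation problem as a linear filter.

Section 2 sets out the model, the estimator and the theorems. Section 3 evaluates the constants, and Section 4 concludes. The lemmas and their proofs are in Appendix A.

## 2 Bounds on the estimation of long-run relationships

We observe $(y_{it},x_{it})$ for $i=1,\dots,n$ and $t=0,1,\dots,T$, with $T\ge2$, generated by

$$
\Delta y_{it}=c_i-\alpha_i(y_{i,t-1}-\beta x_{i,t-1})+u_{y,it},\qquad \Delta x_{it}=u_{x,it}. \tag{2}
$$

Let $\rho_i=1-\alpha_i$ and $\mathbf u_{it}=(u_{y,it},u_{x,it})'$.

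**Assumption 1 (Coefficients).** $|\beta|\le1$ and $\alpha_i\in[\underline\alpha,\bar\alpha]$, where $0<\underline\alpha<\bar\alpha\le1$ are known.

**Assumption 2 (Shocks).** The sequences $\{\mathbf u_{it}\}_{t\in\mathbb Z}$ are independent over $i$. Each is a strictly stationary martingale difference sequence with $E\|\mathbf u_{it}\|^p\le K$ and $\lambda_{\min}(E\mathbf u_{it}\mathbf u_{it}')\ge1/K$, where $p\ge4$.

**Assumption 3 (Initial values and fixed effects).** $c_i=\alpha_i\mu_i$, the constants $\mu_i$ and $x_{i0}$ are unrestricted, and

$$
\xi_{it}\equiv y_{it}-\beta x_{it}-\mu_i=\sum_{\ell\ge0}\rho_i^\ell\,(u_{y,i,t-\ell}-\beta u_{x,i,t-\ell}).
$$

Throughout, $p$ and $K$ are fixed, and $K$ exceeds a constant $K_0(\underline\alpha,\bar\alpha,p)$. The *minimax error* $r_{nT}$ is the infimum of the numbers $r$ for which some estimator $\tilde\beta$ satisfies $\Pr(|\tilde\beta-\beta|>r)\le0.05$ under every process allowed by Assumptions 1–3. The letter $C$ denotes constants that do not depend on $n$ or $T$.

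**Remark 1.** Assumptions 2 and 3 preserve the second moments of the CPS model, and hence the orthogonality conditions behind the PB estimator. They also admit conditional heteroskedasticity, a usual motivation for the wild bootstrap (Gonçalves and Kilian, 2004). If fixed effects are bounded, as in CPS, our lower bounds still apply to all estimators that are invariant to them.

**Remark 2.** Some relaxation of the IID assumption is necessary for the non-identification result below. Let $m_{i\ell}=E(\Delta x_{it}\Delta y_{i,t+\ell})$ and $\sigma_{xi}^2=Eu_{x,it}^2$. Then $(m_{i1}-m_{i2})(\beta\sigma_{xi}^2-m_{i0})=m_{i1}^2$. With IID errors, six moments and $T\ge9$, any product of three of these moments has an unbiased estimator built from three successive blocks. Multiplying the identity by $m_{i1}-m_{i2}$ and averaging over units therefore identifies $\beta$, unless every $m_{i1}$ is zero. In that case $m_{i0}=\beta\sigma_{xi}^2$ identifies it. Our lower bounds show how much of this information comes from independence.

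Write $a=1-\bar\alpha$, $b=1-\underline\alpha$ and $I=[a,b]$. For a real polynomial $q$, let $\|q\|_I$ and $\|q\|_\circ$ be the maxima of $|q|$ on $I$ and on the unit circle. Take an integer $L\ge1$ and a polynomial $q$ with $q(1)=1$ and degree at most $T-3L+2$. Define weights $\psi_t$ by

$$
\psi(z)=\sum_{t=0}^T\psi_tz^t=\frac{1+z+\dots+z^{L-1}}{L}\left[z^{2L-1}q(z)-1\right].
$$

Let $y_i^*=\sum_t\psi_ty_{it}$, and define $x_i^*$ and $\xi_i^*$ likewise. Since $\psi(1)=0$, we have $y_i^*=\beta x_i^*+\xi_i^*$. With the instrument $x_i^\dagger=x_{i,2L-1}-x_{i,L-1}$, our estimator and its standard error are

$$
\hat\beta=\frac{\sum_ix_i^\dagger y_i^*}{\sum_ix_i^\dagger x_i^*},\qquad 
se(\hat\beta)=\frac{\big[\sum_i(x_i^\dagger)^2(y_i^*-\hat\beta x_i^*)^2\big]^{1/2}}{\big|\sum_ix_i^\dagger x_i^*\big|}. \tag{3}
$$

Differences of sub-sample averages also appear in Chudik, Pesaran and Smith (2025) and Ng and Gospodinov (2026). The filter $q$ is added to suppress the transitory response to $x_i^\dagger$ for all $\rho_i\in I$ at once.

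### 2.1 Minimax error

By Lemma A.1 and Chebyshev's inequality, if $\sqrt n\ge CT\|q\|_\circ/L$, then with probability at least 0.95

$$
|\hat\beta-\beta|\le C\left(\frac{\|q\|_I}{L^2}+\frac{\|q\|_\circ}{L\sqrt n}\right). \tag{4}
$$

The two terms reflect bias and sampling error. Their best balance at $L=1$ is

$$
\mathcal E_{nT}=\min\left\{\|q\|_I+n^{-1/2}\|q\|_\circ:\ q(1)=1,\ \deg q\le T-1\right\}. \tag{5}
$$

If $T\mathcal E_{nT}$ is below a small constant, (4) gives $r_{nT}\le C\mathcal E_{nT}$. Otherwise $r_{nT}\le1\le CT\mathcal E_{nT}$.

The converse is the main task. If two values of $\beta$ can be distinguished, then some function $f$ of one unit's data separates them. We evaluate $f$ on units that close their equilibrium error all at once, with probability $\alpha_i$ in each period. Such units satisfy (2). The expected effect of a shock on $f$ is then a polynomial in $\rho_i$ of degree at most $T-1$. This polynomial must be small on $I$, while its value at one controls the sensitivity of $f$ to $\beta$. Lemmas A.3–A.8 make this precise and give the lower bound in the next theorem.

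**Theorem 1.** *Consider model (2) under Assumptions 1–3. There are constants $J$ and $C$ such that, for all $n\ge1$ and $T\ge2$,*

$$
T^{-J}\mathcal E_{nT}\le r_{nT}\le CT\,\mathcal E_{nT}.
$$

*The lower bound continues to hold if the errors of every unit are required to be ergodic.*

### 2.2 Asymptotic results

The rate $T\sqrt n$ calls for a filter that is small on $I$ without being large on the unit circle. Lemma A.2 shows that the best decay on $I$ for such a filter of degree $m$ is $e^{-\lambda^*m/2+o(m)}$.

Suppose $\limsup T^{-1}\log n<\lambda^*$. Choose $\lambda<\lambda^*$ and $\epsilon\in(0,1/4)$ such that $\log n\le\lambda(1-4\epsilon)T$ eventually. Let $L=\lceil\epsilon T\rceil$, and let $q$ be the highest admissible power of the polynomial $\bar q$ in Lemma A.2(i). Then $\|q\|_\circ=1$ and $\sqrt n\|q\|_I=O(e^{-\lambda\epsilon T/2})$. Lemma A.1 gives

$$
\frac1{nL}\sum_ix_i^\dagger x_i^*=\frac1n\sum_i\sigma_{xi}^2+O_p(n^{-1/2}),\qquad
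\frac1{\sqrt n}\sum_iE(x_i^\dagger\xi_i^*)\to0.
$$

It also bounds the moments of order $p/2$ of the independent terms $x_i^\dagger\xi_i^*$. Hence $\hat\beta-\beta=O_p(T^{-1}n^{-1/2})$.

Let $\omega_n^2=n^{-1}\sum_i\operatorname{Var}(x_i^\dagger\xi_i^*)$. If $p>4$ and $\omega_n^2$ is bounded away from zero, Lyapunov's theorem applies, and $n^{-1}\sum_i(x_i^\dagger\xi_i^*)^2-\omega_n^2\to_p0$. Using residuals in (3) has no effect in the limit, because $(\hat\beta-\beta)^2n^{-1}\sum_i(x_i^\dagger x_i^*)^2=O_p(1/n)$.

Together with Lemma A.8(iii), this proves part (a) below. Part (b) follows from Theorem 1 and Lemma A.2(ii).

**Theorem 2.** *Consider model (2) under Assumptions 1–3, let $n,T\to\infty$, and define $\lambda^*$ by (1).*

*(a) If $\limsup T^{-1}\log n<\lambda^*$, then $r_{nT}=\Theta(T^{-1}n^{-1/2})$, and $\hat\beta$ with the above $L$ and $q$ attains this rate. If also $p>4$ and $\liminf\omega_n^2>0$, then $(\hat\beta-\beta)/se(\hat\beta)\to_dN(0,1)$.*

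*(b) If $\liminf T^{-1}\log n>\lambda^*$, then there is $c>0$ such that $r_{nT}\ge e^{cT}n^{-1/2}$ eventually.*

**Remark 3.** The threshold does not depend on $p$, so no finite number of additional moments will raise it. Part (a) concerns the rate only. We do not claim that $\hat\beta$ has the smallest asymptotic variance.

### 2.3 Identification with fixed $T$

A *population* is a finite mixture of unit processes that satisfy Assumptions 1–3 with a common $\beta$. Since fixed effects are unrestricted, we compare populations through the law of $(\Delta x_t,\Delta y_t)_{t=1}^T$. Let $d_T$ be the supremum of $|\beta-\beta'|$ over pairs of populations for which this law is the same.

For $n=\infty$, problem (5) is solved by the Chebyshev polynomial of $I$:

$$
\mathcal E_{\infty T}=\frac{2}{R^{T-1}+R^{1-T}},\qquad R=\frac{\sqrt{\bar\alpha}+\sqrt{\underline\alpha}}{\sqrt{\bar\alpha}-\sqrt{\underline\alpha}}. \tag{6}
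$$

With this filter and $L=1$, Lemma A.1 shows that the population ratio $E(x^\dagger y^*)/E(x^\dagger x^*)$ is within $C\mathcal E_{\infty T}$ of $\beta$. Lemma A.8(ii) supplies the converse.

**Theorem 3.** *Under Assumptions 1–3, there are constants $J$ and $C$ such that $T^{-J}R^{-T}\le d_T\le CR^{-T}$ for all $T\ge2$. In particular, for every such $T$ there are two populations with different long-run coefficients and exactly the same distribution of the differenced data.*

## 3 Numerical illustration

Table 1 evaluates the constants. Its first row is the range of speeds in the Monte Carlo design of CPS. The column $2\log(1/b)$ is the exponent that (4) delivers for $q(z)=z^m$, which simply waits for the slowest unit to adjust.

**Table 1: Critical exponents**

| $[\underline\alpha,\bar\alpha]$ | $2\log(1/b)$ | $\lambda^*$ | $2\log R$ |
|---|---|---|---|
| [0.20, 0.30] | 0.446 | 0.789 | 4.585 |
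| [0.10, 0.50] | 0.211 | 0.333 | 1.925 |
| [0.05, 0.50] | 0.103 | 0.161 | 1.310 |

Waiting is not optimal, since $\lambda^*$ exceeds $2\log(1/b)$ by more than half in each row. The last column is the value of $(\log n)/T$ at which $n^{-1/2}$ reaches the width of the identified set. It is far above $\lambda^*$, so the rate $T\sqrt n$ is lost well before set identification becomes binding. These are exponents only, and the powers of $T$ in Theorem 1 can matter in small samples.

## 4 Conclusion

In the first-order panel error correction model with martingale difference errors and speeds of adjustment in a known interval, the restriction $\theta<2$ can be replaced by $\limsup T^{-1}\log n<\lambda^*$. The constant $\lambda^*$ cannot be increased for any estimator. At all sample sizes, a filtered instrumental variable estimator (or the trivial estimator, in very small samples) is within a power of $T$ of the minimax error.

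The lower bounds are worst-case statements, and the errors used to prove them have occasional large jumps. We have not treated parametric volatility models, higher lag orders or cross-sectional dependence. Whether the rate $T\sqrt n$ is attainable on the boundary $T^{-1}\log n\to\lambda^*$ also remains open.

## Appendix A: Mathematical derivations

### A.1 Notations and definitions

The $L^p$ norm of a random variable is $\|\cdot\|_p$. The remaining definitions are used in Lemmas A.3–A.8. There we drop the index $i$, and $C$ depends only on $(\underline\alpha,\bar\alpha,p)$. It may change from line to line and may appear as an exponent.

**Observations.** Write $u_t=\Delta x_t$, $w_t=\Delta y_t$, $o_t=(u_t,w_t)$ and $h_t=(o_{t-T+2},\dots,o_t)$. Fix $\eta\in(0,1)$ and set

$$
M=T+1+\lceil\log\eta/\log b\rceil,\qquad N=6M,
$$

so that $b^M\le\eta$. We assume $\eta N^p\le1$, which is verified in Lemma A.7.

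Let $I_T$ consist of $2T^2+1$ equally spaced points from $a$ to $b$. For $\deg q\le T$, Markov's inequality $\|q'\|_I\le2T^2\|q\|_I/(b-a)$ implies

$$
\|q\|_I\le2\max_{\rho\in I_T}|q(\rho)|. \tag{A.1}
$$

Let $\mathbb L$ be the countable subfield of $\mathbb R$ generated by $\eta$ and $I_T$. Observations will take values in $\mathbb O=\mathbb Z\times\mathbb L$.

For a list of numbers, $\langle\cdot\rangle$ is the maximum of 3 and their absolute values. For a function $\phi$, put $\|\phi\|_*=\sup|\phi(\cdot)|/\langle\cdot\rangle^p$, with the supremum over all its arguments. A function of $j$ observations, when applied to a longer string, reads the last $j$. A string of $\ell$ zero observations is written $0^\ell$.

**Functions derived from a statistic.** Let $f:\mathbb O^T\to[-1,1]$. For $h\in\mathbb O^{T-1}$, $o=(u,w)\in\mathbb O$ and $\xi,v\in\mathbb L$, define

$$
F(h,o)=\sum_{\ell=0}^{T-1}f(h,o,0^\ell),\qquad g(h,o)=F(h,o)-F(h,0),\qquad \bar g(v)=g\big(0^{T-1},(0,v)\big),
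$$

$$
G_\rho(h,\xi,o)=g(h,o)+\sum_{\ell=0}^{T-2}(1-\rho)\rho^\ell g\big(h,o,0^\ell,(0,-\xi-w)\big)+\rho^{T-1}\bar g(-\xi-w). \tag{A.2}
$$

Write $f_t=f(h_{t-1},o_t)$ and $g_t=g(h_{t-1},o_t)$. Then $g(h,0)=0$, and

$$
f_t-f(0)=g_t+F(h_{t-1},0)-F(h_t,0). \tag{A.3}
$$

A *contrast* is $\nabla\phi=\phi(o^1)+\phi(o^2)-\phi(o^3)-\phi(o^4)$, where $o^1+o^2=o^3+o^4$. It vanishes on affine functions of $o$. Regarding $\nabla G_\rho$ as a function of $(h,\xi,o^1,\dots,o^4)$, put

$$
S_\rho=\|\nabla G_\rho\|_*,\qquad S=\max_{\rho\in I_T\cup\{1\}}S_\rho<\infty.
$$

**Test processes.** A *pulse* is an $\mathbb O$-valued martingale difference sequence $A=(u_t,\iota_t)_{t=1}^{T+1}$ with $E\sum_t(|u_t|^p+|\iota_t|^p)\le1$.

Take $\rho\in I_T$, $\alpha=1-\rho$, a pulse $A$, and $\beta\in\{0,\eta\}$. Divide time into IID blocks of length $N$. The block $t=1,\dots,N$ has the following mutually independent ingredients.

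1. For $t\le T+1$, $(u_t,\iota_t)$ is a copy of $A$.
2. For $3M<t\le4M$, $u_t$ is a random sign, and independently $\Pr(\iota_t=v)\propto e^{-|v|}$ on $\eta\mathbb Z$. At the remaining dates $u_t=\iota_t=0$.
3. For $t\le T+1$, $B_t=\rho$. At the other dates the $B_t$ are independent Bernoulli($\rho$).
4. The $V_t$ are independent Bernoulli($\beta$).

Let $\mathcal F_t$ be generated by these variables up to date $t$. Dates congruent to $3M+1$ modulo $N$ are called *resets*. Let $X_t$ be the change in $x$ since the latest reset, so that $X_t=0$ at a reset. Define

$$
s_t=B_ts_{t-1}+\iota_t+V_t\left[E(X_t\mid\mathcal F_{t-1})-\rho X_{t-1}\right],\qquad \xi_t=s_t-\beta X_t. \tag{A.4}
$$

The bracket equals $-\rho X_{t-1}$ at a reset and $\alpha X_{t-1}$ otherwise. Since $B_t=0$ infinitely often in the past, $s_t$ is well defined and lies in $\mathbb L$. With $y_t=\mu+\beta x_t+\xi_t$, we have

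$$
w_t=\Delta s_t+\beta(x_t-x_{t-N})\,\mathbf 1\{t\text{ is a reset}\}. \tag{A.5}
$$

Finally, shift time by an independent uniform draw from $\{0,\dots,N-1\}$. The resulting law of $(o_1,\dots,o_T)$ is $P_{\rho,A,\beta}$, with expectation $E_{\rho,A,\beta}$.

The *isolated pulse* is the process with $\beta=0$ that is zero for $t\le0$, receives the single copy of $A$ and no later inputs, and has Bernoulli($\rho$) multipliers at all $t>T+1$. For this process put $\Phi_\rho(A)=\sum_{t\ge1}Eg_t$.

### A.2 Lemmas: Statements and proofs

**Lemma A.1.** *Under Assumptions 1–3,*

$$
E(x_i^\dagger x_i^*)=L\sigma_{xi}^2,\quad |E(x_i^\dagger\xi_i^*)|\le \frac{C\|q\|_I}{L},\quad \|x_i^\dagger\xi_i^*\|_{p/2}\le C\|q\|_\circ,\quad \|x_i^\dagger x_i^*\|_{p/2}\le CT\|q\|_\circ.
$$

**Proof.** For $t\le L-1$, $x_i^\dagger$ is orthogonal to $x_{it}$ and $\xi_{it}$. For $t\ge2L-1$,

$$
E(x_i^\dagger x_{it})=L\sigma_{xi}^2,\qquad E(x_i^\dagger\xi_{it})=\rho_i^{t-2L+1}E(x_i^\dagger\xi_{i,2L-1}),
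$$

and $|E(x_i^\dagger\xi_{i,2L-1})|\le C\sum_j\rho_i^j\le C$. The first claim follows. So does the second, since

$$
E(x_i^\dagger\xi_i^*)=L^{-1}(1+\dots+\rho_i^{L-1})\,q(\rho_i)\,E(x_i^\dagger\xi_{i,2L-1}).
$$

By the Burkholder and Minkowski inequalities, the $L^p$ norm of a linear combination of the errors is at most $C$ times the Euclidean norm of its coefficients. Thus $\|x_i^\dagger\|_p\le C\sqrt L$. Parseval's identity gives $(\sum_t\psi_t^2)^{1/2}\le2\|q\|_\circ/\sqrt L$. Convolution with $(\rho_i^\ell)$ multiplies this norm by at most $1/\underline\alpha$, and forming partial sums multiplies it by at most $T$. Hence $\|\xi_i^*\|_p\le C\|q\|_\circ/\sqrt L$ and $\|x_i^*\|_p\le CT\|q\|_\circ/\sqrt L$. Hölder's inequality gives the last two claims. ∎

**Lemma A.2.** *(i) If $0<\lambda<\lambda^*$, there is a real polynomial $\bar q$ of some degree $\bar m\ge1$ with $\bar q(1)=\|\bar q\|_\circ=1$ and $\|\bar q\|_I\le e^{-\lambda\bar m/2}$.*

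*(ii) If $\lambda>\lambda^*$, there is $c>0$ such that $\max\{\|q\|_\circ,\,e^{\lambda T/2}\|q\|_I\}\ge e^{cT}$ whenever $q(1)=1$ and $\deg q\le T$.*

**Proof.** The tools are standard in potential theory (Saff and Totik, 1997). Let $\Pi(z)=(z-a)(z-b)(1-az)(1-bz)$ and

$$
\omega(z)=\operatorname{Re}\int_z^1\Pi^{-1/2}\Big/\int_b^1\Pi^{-1/2}.
$$

The integrand is single valued on $\{|z|<1/b\}\setminus I$. The differential $\Pi^{-1/2}dz$ is purely imaginary along the unit circle and along $I$. So $\omega$ is well defined and continuous, is harmonic off $I$, and equals 0 on the circle and 1 on $I$.

Put $k=(b-a)/(1-ab)$. The substitution $v=(x-a)/(1-ax)$ and Gauss's formula for the complete elliptic integral give

$$
(1-ab)\int_b^1\Pi^{-1/2}=\int_k^1\frac{dv}{\sqrt{v(v-k)(1-kv)}}=\frac{\pi}{2\operatorname{agm}(1,k)}.
$$

Since $\Pi(1)^{1/2}=\underline\alpha\bar\alpha$, the radial derivative of $\omega$ at 1 is $-2/\lambda^*$.

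(ii) Let $\Lambda$ be the maximum in the statement, and consider the subharmonic function $U=T^{-1}\log(|q|/\Lambda)$. The maximum principle gives $U\le\log|z|$ outside the unit disc. Inside the disc it gives

$$
U\le-\frac\lambda2\,\omega=\frac{\lambda}{\lambda^*}\log|z|+O(|z-1|^2)\quad\text{as }z\to1.
$$

Averaging over a circle of radius $\epsilon$ about 1,

$$
-T^{-1}\log\Lambda=U(1)\le\frac\epsilon\pi\left(1-\frac{\lambda}{\lambda^*}\right)+O(\epsilon^2).
$$

The right side does not depend on $q$ or $T$, and it is negative for small $\epsilon$.

(i) The function $\omega$ is superharmonic in the disc. By the Riesz representation, there is a finite positive measure $\sigma$ on $I$ with

$$
-\omega(z)=\int\log\left|\frac{z-x}{1-xz}\right|d\sigma(x).
$$

Differentiating at 1 gives $\int\frac{1+x}{1-x}\,d\sigma=2/\lambda^*$. Fix $\lambda'\in(\lambda,\lambda^*)$ and let $\nu_1=\lambda'\sigma/2$. Choose $s\in(1,1/b)$ with $\int\frac{1+sx}{1-sx}\,d\nu_1\le1$. On the circle $\{se^{i\varphi}\}$ define the nonnegative measure

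$$
d\nu_2=\left[1-\int\frac{1-s^2x^2}{|1-sxe^{i\varphi}|^2}\,d\nu_1(x)\right]\frac{d\varphi}{2\pi}.
$$

Then $\nu=\nu_1+\nu_2$ is a probability measure that is symmetric about the real axis. Poisson's formula gives

$$
\int\log|z-v|\,d\nu(v)=-\frac{\lambda'}2\,\omega(z)+\text{constant},\qquad |z|\le1.
$$

Take real polynomials $q_m$ of degree $m$, with $q_m(1)=1$ and zeros in $I\cup\{|z|=s\}$, whose empirical zero distributions converge weakly to $\nu$. Upper semicontinuity of the logarithmic kernel gives $\limsup m^{-1}\log\|q_m\|_I\le-\lambda'/2$.

The zeros stay away from the unit circle, so $m^{-1}\log|q_m(e^{i\varphi})|$ tends to zero uniformly, together with its first two derivatives. This function is even and vanishes at $\varphi=0$. For any $\epsilon>0$ it is therefore at most $\epsilon\varphi^2/8$ on $[-\pi,\pi]$ when $m$ is large. Since $\cos(\varphi/2)\le e^{-\varphi^2/8}$ there, the polynomial

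$$
\bar q(z)=q_m(z)\left(\frac{1+z}2\right)^{\lceil\epsilon m\rceil}
$$

has $\bar q(1)=\|\bar q\|_\circ=1$. Take $\epsilon$ with $\lambda'>(1+\epsilon)\lambda$, and then $m$ large. ∎

The next lemma is a variant of known stability results for additive functions (see Gajda, 1991).

**Lemma A.3.** *Let $\phi$ be a bounded function on $\mathbb Z$ or $\mathbb L$ with $\phi(0)=0$, and let $H\ge3$ be an integer. Suppose that*

$$
|\phi(v+v')-\phi(v)-\phi(v')|\le\epsilon\max(H,|v|,|v'|)^p
$$

*for all $v,v'$. Then $|\phi(v)-v\phi(H)/H|\le C\epsilon\max(H,|v|)^p$.*

**Proof.** Subtract the linear function, so that $\phi(H)=0$. For $v\in[0,H]$, the number $2\phi(v)$ is within $2\epsilon H^p$ of $\phi(2v)$ or $\phi(2v-H)$, whichever has its argument in $[0,H]$. Taking suprema gives $|\phi|\le2\epsilon H^p$ on $[0,H]$.

Hence $|\phi(v)|\le C_1\epsilon v^p$ on $[H/3,H]$, with $C_1=2\cdot3^p$. Any $v>H$ is the sum of $\lceil v/3\rceil$ and $v-\lceil v/3\rceil$, both of which lie in $[v/3,2v/3]$. Since $2(2/3)^pC_1+1\le C_1$, the bound extends by induction on $j$ to $[H/3,(3/2)^jH]$. For negative arguments, use $|\phi(v)+\phi(-v)|\le\epsilon\max(H,|v|)^p$. ∎

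The following lemma writes $g$ as a sum of moment functions that are valid for every $\beta$, of the type in Anderson and Hsiao (1982), and a remainder of size $S$.

**Lemma A.4.** *For each $\rho\in I_T$, with $\alpha=1-\rho$, there are bounded functions $k$ and $\bar D$ on $\mathbb O^{T-1}$ such that*

$$
\zeta_t=g_t-k(h_{t-1})u_t-\alpha^{-1}\left[\bar D(h_{t-2})-\rho\bar D(h_{t-1})\right]w_t \tag{A.6}
$$

*satisfies $|\zeta_t|\le CS\langle o_{t-T},\dots,o_t\rangle^p$. Also, $\zeta_t=0$ when $o_t=0$.*

**Proof.** By (A.2), $G_1(h,\xi,o)=g(h,o)+\bar g(-\xi-w)$. Take $h=0^{T-1}$, $o^j=(0,w^j)$ and $\xi=-w^1-w^2$. Then $\nabla G_1=2\nabla\bar g$, so $\|\nabla\bar g\|_*\le CS$. It follows that $\|\nabla g\|_*\le CS$.

Since $g(h,0)=0$, the value $g(h,o)$ is within $CS\langle h,o\rangle^p$ of $g(h,(u,0))+g(h,(0,w))$. Apply Lemma A.3 to each of these two terms, with $H=\lceil\langle h\rangle\rceil$. This gives bounded functions $k$ and $d$ with

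$$
g(h,o)=k(h)u+d(h)w+\chi(h,o),\qquad\|\chi\|_*\le CS. \tag{A.7}
$$

Let $D(h)=\alpha\sum_{\ell\ge0}\rho^\ell d(h,0^\ell)$ and $\bar D(h)=D(h,0)$, so that $\alpha d=D-\rho\bar D$. Put $\Gamma(h,\xi,o)=(\xi+w)D(h,o)$. Substituting (A.7) in (A.2) gives

$$
\|G_\rho-k(h)u-d(h)w+\Gamma\|_*\le CS.
$$

Because $S_\rho\le S$, we obtain $\|\nabla\Gamma\|_*\le CS$.

Take $v\ge|w|$ and write $\mathbf v=(0,v)$. The contrast at $(o+\mathbf v,\,o-\mathbf v;\,o,\,o)$ with $\xi=v-w$ is

$$
\nabla\Gamma=2v\,[D(h,o+\mathbf v)-D(h,o)].
$$

The contrast at $(o+\mathbf v,\,0;\,o,\,\mathbf v)$ with $\xi=-v$ is

$$
\nabla\Gamma=w\,[D(h,o+\mathbf v)-D(h,o)]+v\,[D(h,o)-\bar D(h)].
$$

Together these give $v|D(h,o)-\bar D(h)|\le CS\langle h,o,v\rangle^p$. Finally,

$$
\zeta_t=\chi(h_{t-1},o_t)+\alpha^{-1}\left[D(h_{t-2},o_{t-1})-\bar D(h_{t-2})\right]w_t,
$$

and the bound follows with $v=|w_{t-1}|+|w_t|$. The last claim is immediate from (A.6). ∎

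**Lemma A.5.** *(i) The test processes are ergodic and satisfy (2) and Assumptions 1–3 for all $K\ge K_0(\underline\alpha,\bar\alpha,p)$.*

*(ii) There is a number $\Psi_\rho$, which does not depend on $A$ or $\beta$, such that*

$$
\left|N\left[E_{\rho,A,\beta}f-f(0)\right]-\Phi_\rho(A)-\Psi_\rho\right|\le\eta M^CS.
$$

**Proof.** (i) By (A.4), $E(\xi_t\mid\mathcal F_{t-1})=\rho\xi_{t-1}$. So $u_t$ and $u_{y,t}=\xi_t-\rho\xi_{t-1}+\beta u_t$ are martingale differences.

We have $\|X_t\|_p\le CN$ and $\eta N^p\le1$, so the input to the recursion (A.4) has $L^p$ norm at most $C$. It is independent of later multipliers, and $\|B_t\|_p\le b^{1/p}<1$. Thus $\|s_t\|_p$ and $\|\xi_t\|_p$ are at most $C$.

The random shift makes a process driven by IID blocks stationary and ergodic. At one sixth of the dates $u_t^2=1$, and $u_{y,t}$ contains the independent term $\iota_t$, whose variance is bounded below. Together with the upper bound on moments, this bounds the smallest eigenvalue from below.

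(ii) Work with the unshifted process, whose law has period $N$. Since $E(w_t\mid\mathcal F_{t-1})=-\alpha\xi_{t-1}$, we have $E(w_t-\rho w_{t-1}\mid\mathcal F_{t-2})=0$. With $\gamma_t=E[\bar D(h_{t-1})w_t]$, equation (A.6) gives

$$
Eg_t=E\zeta_t+\alpha^{-1}\rho\,(\gamma_{t-1}-\gamma_t).
$$

The same identity holds for the isolated pulse, whose remainder we call $\zeta_t^A$. For that process $\gamma_0=0$ and $\gamma_t\to0$. Summing and using (A.3),

$$
N\left[E_{\rho,A,\beta}f-f(0)\right]=\sum_{t=1}^NE\zeta_t,\qquad\Phi_\rho(A)=\sum_{t\ge1}E\zeta_t^A.
$$

Let $\mathcal G$ be the event that $V_j=0$ for all $-2M<j\le6M$, and that each of the intervals $(-2M,-M]$ and $(M,2M]$ contains a date with $B_j=0$. Its complement has probability at most $8M\eta+2b^M\le10M\eta$.

Condition on all the $B_j$ and $V_j$ with $-2M<j\le6M$. Every window considered below then has conditional expectation of $\langle\cdot\rangle^p$ at most $M^C$, because $|s_t|\le|s_{-2M}|+\sum_{-2M<j\le t}(|\iota_j|+|X_{j-1}|)$. By Lemma A.4, replacing one remainder by another that agrees with it on $\mathcal G$ changes its expectation by at most $\eta M^CS$.

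*First half of the block.* On $\mathcal G$ we have $\zeta_t=\zeta_t^A$ for $1\le t\le3M$. For $t>3M$, $\zeta_t^A$ vanishes unless the multipliers of the isolated pulse equal one at all dates from $T+2$ to $t-1$. These later terms sum to at most $b^MM^CS\le\eta M^CS$. So the first half contributes $\Phi_\rho(A)$, up to the stated error.

*Second half of the block.* Let $s'$ be generated from zero by the inputs $\iota_t$, $3M<t\le4M$, alone. Let $\zeta_t'$ be the remainder computed from $(u_t,\Delta s'_t)$, and put $\Psi_\rho=\sum_{3M<t\le6M}E\zeta'_t$. This does not depend on $A$ or $\beta$. Let $\zeta_t''$ be the same remainder after

$$
\delta=\beta(x_{3M+1}-x_{1-3M})\in\eta\mathbb Z
$$

is added to $\Delta s'_{3M+1}$. By (A.5), $\zeta_t=\zeta_t''$ on $\mathcal G$ for $3M<t\le6M$.

The remainders $\zeta_t''$ and $\zeta_t'$ can differ only for $t\le4M$. Up to that date, adding $\delta$ is equivalent to adding $\delta$ to $\iota_{3M+1}$ and $(1-B_j)\delta$ to each later $\iota_j$. Conditional on the $u$'s and $B$'s, this translation multiplies the probability of each input sequence by a factor between $e^{-M|\delta|}$ and $e^{M|\delta|}$.

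If $M|\delta|\le1$, the two conditional expectations therefore differ by at most $M^CS|\delta|$. Otherwise, Lemma A.4 bounds each of them by $M^CS(1+|\delta|^p)$, and $1\le M|\delta|$. Hence

$$
|E\zeta_t''-E\zeta_t'|\le M^CS\,E(|\delta|+|\delta|^p)\le\eta M^CS.
$$

Summing over $t$ proves (ii). ∎

**Lemma A.6.** *For $\rho\in I_T$, with suprema taken over pulses,*

$$
\|f\|_*^2\le M^C\sup_AE_{\rho,A,0}f^2,\qquad S_\rho\le M^C\sup_{A,A'}|\Phi_\rho(A)-\Phi_\rho(A')|.
$$

**Proof.** Fix target observations $\bar o_1,\dots,\bar o_T$, and let $\bar s_t=\bar w_1+\dots+\bar w_t$. Let $Z_0$ be Bernoulli($\pi_0$). Let $Z_1,\dots,Z_T$ equal 1 with probability $T/(T+1)$ and $-T$ otherwise, so that they have mean zero. Take all of these to be independent, and set

$$
(u_t,\iota_t)=Z_0Z_t\,(\bar u_t,\ \bar s_t-\rho\bar s_{t-1}),\qquad t\le T.
$$

With a zero input at date $T+1$ and $\pi_0=M^{-C}\langle\bar o\rangle^{-p}$, this is a pulse. The event $\mathcal Z=\{Z_0=\dots=Z_T=1\}$ has probability at least $\pi_0/3$. On $\mathcal Z$, a process with $\beta=0$ and $s_0=0$ produces exactly the target observations. Since $B_0=0$ implies $s_0=0$,

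$$
E_{\rho,A,0}f^2\ge\frac{\underline\alpha\,\pi_0}{3N}\,f(\bar o)^2.
$$

This proves the first claim.

For the second, fix $(h,\xi,o^1,\dots,o^4)$. Take $(\bar o_2,\dots,\bar o_T)=h$, and choose $\bar o_1=(0,\bar w_1)$ so that $\bar s_T=\xi$. Let $\mathbf e^j=o^j+(0,\alpha\xi)$. On $\mathcal Z$, let the input at date $T+1$ be $\mathbf e^1$, $\mathbf e^2$ or $-\mathbf e^1-\mathbf e^2$, with equal probabilities. Off $\mathcal Z$ let it be zero. With $\pi_0=M^{-C}\langle h,\xi,o^1,\dots,o^4\rangle^{-p}$, this defines a pulse $A$. Define $A'$ in the same way from $\mathbf e^3$ and $\mathbf e^4$. The third branch is common to both pulses.

In the isolated pulse, the input $\mathbf e^j$ produces the observation $o^j$. With probability $\alpha\rho^\ell$ this is followed by $\ell$ zeros, then by $(0,-\xi-w^j)$, and then by zeros forever. The expected sum of $g_t$ from date $T+1$ onward is therefore $G_\rho(h,\xi,o^j)$. Hence

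$$
\Phi_\rho(A)-\Phi_\rho(A')=\tfrac13\Pr(\mathcal Z)\,\nabla G_\rho,
$$

which proves the second claim. ∎

**Lemma A.7.** *There is a constant $J$ with the following property. Let $n\in\{1,2,\dots,\infty\}$, $T\ge2$ and $\eta=T^{-J}\mathcal E_{nT}$. Let $\mathcal P_\beta$ be the set of finite mixtures of the laws $P_{\rho,A,\beta}$. Then*

$$
\mathcal D\equiv\inf_{P\in\mathcal P_0,\,Q\in\mathcal P_\eta}\ \sum_{\mathbb O^T}\frac{(P-Q)^2}{P+Q}\le\frac1{5n},
$$

*where $1/\infty=0$.*

**Proof.** By (5) and (6), $R^{-T}\le\mathcal E_{nT}\le2$. Hence $M\le CJT$, and $\eta N^p\le1$ for all $T\ge2$ once $J$ is large.

The sum in the statement is the maximum over $f:\mathbb O^T\to[-1,1]$ of

$$
2(E_Qf-E_Pf)-E_Pf^2-E_Qf^2.
$$

This expression is affine in $(P,Q)$, which ranges over a convex set. It is concave in $f$ and continuous under pointwise convergence, and the set of such $f$ is compact and convex. Under these conditions the minimax theorem of Fan (1953) allows the infimum and the maximum to be exchanged. So there is a single $f$ with

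$$
\mathcal D+E_Pf^2+E_Qf^2\le2(E_Qf-E_Pf)\quad\text{for all }P\in\mathcal P_0,\ Q\in\mathcal P_\eta. \tag{A.8}
$$

Take $P=P_{\rho,A,0}$ and $Q=P_{\rho,A,\eta}$ in (A.8). Lemmas A.5 and A.6 give

$$
\mathcal D\le\eta M^CS,\qquad\|f\|_*^2\le\eta M^CS. \tag{A.9}
$$

Next take $P=P_{\rho,A',0}$ and the same $Q$. The right side of (A.8) is nonnegative, so $\Phi_\rho(A')-\Phi_\rho(A)\le\eta M^CS$ for all pulses $A$ and $A'$. Lemma A.6 then gives

$$
S_\rho\le\eta M^CS\quad\text{for }\rho\in I_T. \tag{A.10}
$$

Suppose that $\mathcal D>1/(5n)$. By (A.9), $S>0$ and $n^{-1/2}\|f\|_*\le\sqrt{5\mathcal D}\,\|f\|_*\le\eta M^CS$.

For fixed arguments, $q(\rho)=\nabla G_\rho$ is a polynomial of degree at most $T-1$, and (A.2) gives $\|q\|_\circ\le CT^2\|f\|_*\langle\cdot\rangle^p$. By (5), $\mathcal E_{nT}|q(1)|\le\|q\|_I+n^{-1/2}\|q\|_\circ$. Using (A.1),

$$
\mathcal E_{nT}S_1\le2\max_{\rho\in I_T}S_\rho+CT^2n^{-1/2}\|f\|_*\le\eta M^CS.
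$$

With (A.10) and $\mathcal E_{nT}\le2$, this yields $\mathcal E_{nT}S\le\eta M^CS$. Dividing by $\eta S$ gives $T^J\le(CJT)^C$, where $C$ does not depend on $J$. For large $J$ this fails for every $T\ge2$, which is a contradiction. ∎

**Lemma A.8.** *With $J$ as in Lemma A.7:*

*(i) $r_{nT}\ge T^{-J}\mathcal E_{nT}/2$, even if all errors are required to be ergodic;*

*(ii) $d_T\ge T^{-J}\mathcal E_{\infty T}$;*

*(iii) $r_{nT}\ge1/(2T\sqrt n)$.*

**Proof.** (i) Choose $P\in\mathcal P_0$ and $Q\in\mathcal P_\eta$ for which the sum in Lemma A.7 is at most $1/(4n)$. Then $\sum(\sqrt P-\sqrt Q)^2\le1/(4n)$, so the total variation distance between $P^n$ and $Q^n$ is at most $1/2$.

Draw the process of each unit independently from the relevant mixture, set $x_{i0}=0$, and draw the $\mu_i$ independently and uniformly from a long interval. As the interval grows, the joint law of $y_{i0}=\mu_i+\xi_{i0}$ and the differences approaches, in total variation, the product of the uniform law and the law of the differences. The distance between the two laws of the full data can therefore be made less than 0.6.

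Each realization of these draws is an ergodic process allowed by Assumptions 1–3. An estimator whose error is below $\eta/2$ with probability at least 0.95 under all of them would force the distance to be at least 0.9.

(ii) For $n=\infty$, Lemma A.7 gives $P_j\in\mathcal P_0$ and $Q_j\in\mathcal P_\eta$ whose total variation distance tends to zero. A mixture of processes with the same $(\rho,\beta)$ again satisfies Assumptions 1–3. So each $P_j$ and $Q_j$ can be written with one component for each $\rho\in I_T$.

By the moment bound, the weights and the laws of the error sequences converge weakly along a subsequence. Stationarity and the moment bound pass to the limit. So do the martingale difference property and the eigenvalue bound, by uniform integrability. The series in Assumption 3 converges in $L^p$ uniformly in $j$, so the laws of the differences converge as well. The two limit populations have $\beta=0$ and $\beta=\eta$, and the same law of the differences.

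(iii) Fix $\alpha$ and set $\mu_i=x_{i0}=0$. Let $u_{x,it}$ and $u_{y,it}-\beta u_{x,it}$ be independent standard normal sequences, enlarging $K_0$ if necessary. Compare $\beta=0$ with $\beta=1/(T\sqrt n)$. The Kullback–Leibler divergence is

$$
\frac{n\beta^2}2\sum_{t=1}^TE(x_t-\rho x_{t-1})^2\le\frac{n\beta^2T^2}2=\frac12.
$$

By Pinsker's inequality, the total variation distance is at most $1/2$, and the argument in (i) applies. ∎
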